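# A Square-Root Law for the VC Dimension of Spiking Networks with Mismatched Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A programmable delay in the first layer of a network of spiking neurons can contribute to the VC dimension in proportion to the depth $D$, even if the rest of the network is fixed. We ask what remains of this effect when the fixed delays carry random errors, as they do on an analog chip. The answer is that $D$ is replaced by $\sqrt D$. For $C\ge D^{1+\varepsilon}$ connections, fixed delays of polynomial size and errors of constant size, the largest attainable VC dimension is $\Theta(C\sqrt D\log C)$. We also determine the dependence on the size of the errors and on the number of programmable layers. For unrestricted depth the known quadratic growth becomes $C^{3/2}$, up to a factor $\sqrt{\log C}$.

## 1. Introduction and Definitions

Transmission delays give networks of spiking neurons a large capacity. Maass and Schmitt [7] showed that the VC dimension can be quadratic in the number of programmable delays. For $C$ connections and depth $D$, Schmitt [10] proved the upper bound $O(CD\log(CD))$ and the lower bound $\Omega(CD)$, and he later treated nonlinear synaptic interactions [11]. (See [4] for a recent survey.) In the lower bound of [10] only the first layer is programmable. The other layers form a fixed machine that reads off the digits of the programmed delays. Schmitt concluded that the size of the programmable part of a network does not suffice to bound its VC dimension.

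Such a machine relies on fixed delays that are extremely accurate. Yet one motivation for the neuron model is analog VLSI, where delays vary randomly from one device to the next [12]. We therefore ask how large the VC dimension can be if each fixed delay receives an independent error of size at most $\sigma$ when the network is built. Suppose that the programmable delays lie on $L$ levels, that the fixed delays are polynomially bounded, and that $C\ge D^{1+\varepsilon}$. We show that the answer is

$$\Theta\Big(C\cdot\min\big\{\,D\log C,\ \ (L+\sqrt D\,)\log C+\log(1/\sigma)\,\big\}\Big). \tag{1}$$

Thus $D$ mismatched levels are worth $\sqrt D$ exact ones. The reason is roughly as follows. Reading $n$ digits in base $C$ requires paths whose delays differ by about $C^{-n}$. In a random network such differences occur only between paths with about $n$ connections or more. So each digit costs about $n$ levels, and $D\approx n^2$. This also works in the opposite direction: for some networks the errors *raise* the VC dimension by a factor of order $\sqrt D$.

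Our error model follows the smoothed analysis of Spielman and Teng [13]. Earlier results that weaken the influence of depth concern other settings: noise drawn afresh in each computation [3], the expected number of linear regions of random ReLU networks [5], and covering numbers of spiking networks that are Lipschitz continuous in their parameters [8]. The networks considered here are discontinuous and, once built, deterministic. We know of no earlier bound for them that takes mismatch into account. We borrow the level-by-level partition of the parameter domain from [2, 10], and digit extraction from [2, 7, 10], with several bits per step as in [1]. That sums of random numbers approximate a target exponentially well is due to Lueker [6], and Pensia et al. [9] used this to find prescribed networks inside random ones. We prove the variant that we need.

We use the neuron model of [7, 10]. A *network* is a directed acyclic graph with $C\ge2$ connections and one output node. A connection $e$ from $u$ to $v$ has a weight $w_e\in\mathbb R$ and a delay $d_e\ge0$. If $u$ fires at time $t_u$, its spike *arrives* at $v$ at time $t_u+d_e$ and adds $w_e$ to the potential of $v$ during $[t_u+d_e,\,t_u+d_e+1)$. Node $v$ fires once, at the first time $t_v$ when its potential is at least its threshold $\theta_v>0$. If there is no such time, we put $t_v=\infty$. The *level* of a node is the largest number of connections on a path ending there, and the *depth* $D$ is the level of the output node. A network is *multi-layer* if every connection joins consecutive levels.

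With *analog coding* the inputs and the output are firing times. With *binary coding* an input node fires at time 0 for a 1 and is silent for a 0, and the output is 1 if the output node fires. A set of inputs is *shattered* if each of its binary labelings is computed for some values of the programmable parameters. The *VC dimension* is the largest size of such a set. For the *pseudo dimension* each input comes with a real number, and its label says whether the output time is at least that number. Logarithms have base 2.

A *design* specifies the graph, declares some parameters programmable, and gives values to the others. The value $\bar d_e$ given to a fixed delay is its *nominal* value. We write $k$ for the number of programmable delays, $L$ for the number of levels at which their connections end, and $W$ for the number of programmable weights and thresholds. Let $0<\sigma\le1$ and assume that all $\bar d_e\ge\sigma$. In the *realization with tolerance* $\sigma$ the fixed delays are $d_e=\bar d_e+\xi_e$, where the errors $\xi_e$ are independent and uniform on $[-\sigma,\sigma]$. The errors are drawn once, so the VC dimension of the realization is a random variable. As in [10], programmable delays range over all nonnegative reals.

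## 2. Upper Bounds

We first give a deterministic bound that depends on an arithmetic property of the fixed delays. We then show that random delays have this property. The results of this section hold for both codings.

A *block* consists of the nodes on some consecutive levels. A connection that ends in the block is *inner* if it also starts there, and is an *entry* otherwise. A *block decomposition* is a partition of the levels $1,\dots,D$ into blocks such that all inner connections have fixed delays. An *inner path* is a possibly empty path of inner connections, and $d(\pi)$ denotes the total delay of a path $\pi$. For a block $B$ let

$$\Delta_B=\{\,d(\pi)-d(\pi')+a\ :\ \pi,\pi'\text{ inner paths of }B,\ a\in\mathbb Z,\ |a|\le D\,\}.$$

For $0<\gamma\le 1$ we say that the decomposition has *gap* $\gamma$ if, for each block $B$, distinct elements of $\Delta_B$ differ by at least $\gamma$.

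**Theorem 1** *Suppose that the fixed delays of a network are at most $T$, where $T\ge1$, and that the network has a decomposition into $b$ blocks with gap $\gamma$. Then its VC dimension and pseudo dimension are*
$$O\big((kb+W)\log C+k\log(T/\gamma)\big).$$

**Proof.** Fix $m$ inputs and, for the pseudo dimension, $m$ real numbers. We partition the parameter domain into classes on which the labeling of these inputs is constant. We use the standard fact that $N$ affine functions of $n$ variables take at most $\sum_{i\le n}2^i\binom Ni\le(2N+1)^n$ sign vectors in $\{-,0,+\}^N$.

*The initial partition.* Put $\rho=D(T+1)$, so that $\Delta_B\subseteq[-\rho,\rho]$ for all blocks, and put $Q=2\rho+1$. Divide $[0,Q)$ into $\lceil 2DQ/\gamma\rceil$ half-open intervals of length at most $\gamma/(2D)$. Classify the parameter vectors according to the intervals that contain their $k$ programmable delays modulo $Q$. This gives at most $\lceil 2DQ/\gamma\rceil^k$ classes.

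We now refine the partition block by block and maintain the following invariant. For each class, each of the $m$ inputs and each node already treated, either the node is silent throughout the class, or its firing time is given throughout the class by a single expression. For a node on level $\lambda$ this expression is a constant plus a sum of at most $\lambda$ programmable delays. The invariant holds for the input nodes.

*Comparisons within a block.* Let $B$ be the next block, and fix a class and an input. For each entry $e$ that carries a spike, let $A_e$ be the expression for its arrival time. Consider $F=A_e-A_{e'}$ for two such entries. We claim that on this class the signs of three affine functions determine the signs of $F-x$ for all $x\in\Delta_B$.

Apart from a constant, $F$ is a signed sum of at most $2D$ programmable delays. By the choice of the initial partition, any two parameter vectors $p,p'$ of the class satisfy

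$$F(p)-F(p')\in Q\mathbb Z+(-\gamma,\gamma).$$

If $F(p)$ and $F(p')$ both lie in $[-\rho,\rho]$, they differ by at most $Q-1\le Q-\gamma$, and hence by less than $\gamma$. So the convex hull of the values that $F$ takes in $[-\rho,\rho]$ contains at most one element $x^*$ of $\Delta_B$. For every other $x\in\Delta_B$, the sign of $F-x$ is constant on each of the three parts of the class where $F<-\rho$, $|F|\le\rho$ and $F>\rho$. The functions $F+\rho$, $F-\rho$ and, if $x^*$ exists, $F-x^*$ therefore prove the claim.

Over all inputs and pairs of entries we obtain at most $3mC^2$ functions. Their signs split the class into at most $(6mC^2+1)^k$ subclasses. Call an expression $A_e+d(\pi)+a$ an *event* if $\pi$ is an inner path and $a\in\{0,\dots,D\}$. The difference of two events has the form $F-x$ with $x\in\Delta_B$. Thus on each subclass, and for each input, the order of all events is constant, including ties.

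*Weights and thresholds.* We treat the nodes of $B$ by increasing level. We show that, after further refinement, a node $v$ on level $\lambda$ is either silent or fires at one particular event, for which $a\le\lambda$ and $e$ followed by $\pi$ is a path to $v$. This restores the invariant.

By induction, each pulse at $v$ begins and ends at events of this kind. There are at most $2C$ such endpoints, and their order is constant. At each of them the potential of $v$ is therefore the sum of a known subset of its weights. The node fires at the first endpoint where this sum is at least $\theta_v$, if there is one. Over all inputs this is decided by the signs of at most $2mC$ affine functions of the $W_v$ programmable parameters among the weights and the threshold of $v$. Refining by these signs multiplies the number of classes by at most $(4mC+1)^{W_v}$.

*Counting.* After the last block we compare the output times with the $m$ given numbers, which costs a factor of at most $(2m+1)^k$. Put $N=k(b+1)+W$. We may assume $N\ge1$. If all labelings occur, then

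$$2^m\le\lceil 2DQ/\gamma\rceil^k\,(7mC^2)^N .$$

Since $\log m\le m/(2N)+\log(2N)$, it follows that

$$m/2\le k\log\lceil 2DQ/\gamma\rceil+N\log(14C^2N).$$

As $D\le C$ and $N=O(C^2)$, this is the asserted bound. $\square$

The cost of a block in this proof is that of a single level, however deep the block is. Deep blocks have a small gap, but the gap is paid for only once. Balancing the two costs produces the square root.

**Theorem 2** *Consider a design with nominal delays at most $T$, where $T\ge1$, and let $0<\delta<1$. With probability at least $1-\delta$ its realization with tolerance $\sigma$ has VC dimension and pseudo dimension*
$$O\Big(k\sqrt{D\,\log(2C/D)\,\log C}\ +\ (kL+W)\log C\ +\ k\log\frac{T}{\sigma\delta}\Big).$$
*This remains true if the fixed weights and thresholds are chosen after the errors are known.*

**Proof.** Let $C_\lambda$ be the number of connections that end on level $\lambda$. Put $\Lambda=D\log(2C/D)$ and $H=\sqrt{\Lambda\log C}$. By concavity,

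$$\log C\le\sum_{\lambda=1}^D\log(1+C_\lambda)\le\Lambda,$$

and in particular $H\ge\log C$.

Define the *load* of a block as the sum of $\log(1+C_\lambda)$ over all its levels except the first. We scan the levels upwards. A new block is started at level 1, at each level where a programmable connection ends, and whenever the next level would raise the load of the current block above $H$. To a start of the last kind we assign that level and all levels of the preceding block except its first. These sets of levels are disjoint, and each contributes more than $H$ to the sum above. Hence the number of blocks is

$$b\le 1+L+\Lambda/H .$$

An inner path contains no connection that ends on the first level of its block, and at most one that ends on each other level. So a block has at most $2^H$ inner paths. The difference of two elements of $\Delta_B$ has the form

$$d(\pi_1)-d(\pi_2)-d(\pi_3)+d(\pi_4)+a,\qquad a\in\mathbb Z,\ |a|\le 2D. \tag{2}$$

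All blocks together give at most $5D^22^{4H}$ such expressions. If all delays cancel in (2), its value is an integer, and so is either zero or at least 1 in absolute value. Otherwise some delay has a nonzero integer coefficient. Conditioning on the other delays, we see that (2) lies in $(-\gamma,\gamma)$ with probability at most $\gamma/\sigma$. With probability at least $1-\delta$ the decomposition therefore has gap

$$\gamma=\frac{\sigma\delta}{5D^22^{4H}} .$$

This event involves only the delays. We apply Theorem 1 with $T+1$ in place of $T$. Since $b\log C\le(1+L)\log C+H$ and $\log(1/\gamma)=O(H+\log(1/(\sigma\delta)))$, the result follows. $\square$

The proof uses only that the errors are independent, at most 1 in absolute value, and have densities bounded by $1/(2\sigma)$.

For comparison, consider digital hardware, where the fixed delays are multiples of a time step $1/N$. If we start blocks only at level 1 and where programmable connections end, we obtain at most $L+1$ blocks with gap $1/N$. The depth then disappears from the bound.

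**Corollary 3** *Let $N$ be a positive integer and $T\ge1$. If all fixed delays are multiples of $1/N$ and at most $T$, then the VC dimension and pseudo dimension are $O((kL+W)\log C+k\log(NT))$.*

## 3. Lower Bounds

We now show that the square root is attained, and that inhibition is not needed for this. All weights in this section are 1, and there are two kinds of nodes. An *OR node* has threshold 1 and fires when its first spike arrives. An *AND node* has two incoming connections and threshold 2. It fires if and only if it receives two spikes less than one time unit apart, and it does so at the later arrival.

**Theorem 4** *There is a constant $c$ such that the following holds for all $D\ge c$, $C\ge cD$ and $0<\sigma\le1$. In both parts the design has at most $C$ connections, depth at most $D$, nominal delays at most $C^2$, fixed weights and thresholds, and programmable delays only on connections that end on level 1.*

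*(a) There are a design and a set of $\Omega(C\sqrt D\log(C/D))$ binary inputs such that the realization with tolerance $\sigma$ shatters this set with probability $1-O(1/C)$.*

*(b) For each $1\le k\le C/2$ there is a design with analog inputs and exactly $k$ programmable delays whose realization with tolerance $\sigma$ has VC dimension $\Omega(k\sqrt D\log(C/D))$ with probability $1-O(1/C)$.*

We first construct a decoder that tolerates exponentially small errors. We then replace each of its fixed connections by a random delay line in which some route has the required accuracy.

**Lemma 5** *Let $k,n\ge1$ be integers, let $q\ge16$ be a power of 2, and let $\tau\ge2$. There are a set $S$ of $kn\log q$ binary inputs and a network of depth $3n+3$ with the following properties.*

*(i) The network has $k$ programmable connections, which end on level 1, and at most $8qn$ fixed connections, whose delays lie between $\tau-1$ and $(3n+3)\tau+1$. One input node $r$ fires on every element of $S$.*

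*(ii) For each labeling of $S$ there are values in $[\tau,\tau+1/4]$ for the programmable delays such that the network computes this labeling, even if each fixed delay is changed by up to $2q^{-3n}$. In all these computations a node on level $\lambda$ is silent or fires in $(\lambda\tau-1/2,\ \lambda\tau+1/2)$.*

**Proof.** We measure time at a node on level $\lambda$ relative to $\lambda\tau$. Accordingly, a connection from level $\lambda'$ to level $\lambda$ with *offset* $\omega$ has delay $(\lambda-\lambda')\tau+\omega$. Put $u_j=q^{-j}/4$. Below, $1\le j\le n$ and $0\le i<q$.

The input nodes are the reference node $r$, the address nodes $a_1,\dots,a_k$ and the query nodes $c_{j,i}$. The other nodes are listed in the table, with $o$ as the output node.

| Node | Level | Type | Predecessors [offsets] |
|---|---|---|---|
| $x_1$ | $1$ | OR | all $a_\alpha$ [programmable] |
| $f_{j,i}$ | $3j-1$ | AND | $x_j\ [-1]$ and $r\ [iu_j]$ |
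| $g_{j,i}$ | $3j$ | AND | $x_j\ [0]$ and $f_{j,i}\ [-1/2]$ |
| $x_{j+1}$ for $j<n$ | $3j+1$ | OR | $g_{j,i}\ [-iu_j]$ for all $i$ |
| $y_{j,i}$ | $3j+1$ | AND | $g_{j,i}\ [0]$ and $c_{j,i}\ [(i+1)u_j-1]$ |
| $y$ | $3n+2$ | OR | all $y_{j,i}\ [0]$ |
| $o$ | $3n+3$ | AND | $y\ [-1/2]$ and $r\ [0]$ |

There are $8qn-q+2$ fixed connections, with offsets in $[-1,1/4]$. The set $S$ has one element $s(\alpha,j,\beta)$ for each $1\le\alpha\le k$, $1\le j\le n$ and $1\le\beta\le\log q$. The input nodes that fire on it are $r$, $a_\alpha$, and those $c_{j,i}$ for which the $\beta$-th bit of $i$ is 1. This gives (i).

Given a labeling, let $i_{\alpha,j}\in\{0,\dots,q-1\}$ be the number whose $\beta$-th bit is the label of $s(\alpha,j,\beta)$ for each $\beta$. Give the connection from $a_\alpha$ the offset $u_n/2+\sum_j i_{\alpha,j}u_j$. Consider an element of $S$ with address $\alpha$, write $i_j=i_{\alpha,j}$, and put

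$$z_j=u_n/2+\sum_{l= j}^n i_lu_l .$$

Then $i_ju_j<z_j<(i_j+1)u_j\le1/4$, and $z_j$ has distance at least $u_n/2$ from every multiple of $u_j$.

Assume first that the fixed delays are exact. Node $x_1$ fires at $z_1$. If $x_j$ fires at $z_j$, the next nodes behave as follows.

- The arrivals at $f_{j,i}$ are $1+iu_j-z_j$ apart. So it fires if and only if $i\le i_j$, and then at $iu_j$.
- Node $g_{j,i}$ receives two spikes if and only if $i\le i_j$. They are between $1/2$ and $3/4$ apart, and it fires at $z_j$.
- If $j<n$, node $x_{j+1}$ fires at $\min_{i\le i_j}(z_j-iu_j)=z_{j+1}$.
- Node $y_{j,i}$ receives two spikes if and only if $i\le i_j$ and $c_{j,i}$ fires. They are $1+z_j-(i+1)u_j$ apart. So it fires if and only if $i=i_j$ and $c_{j,i}$ fires, and then at $z_j$.

Hence $y$ fires exactly when the label is 1. In that case the arrivals at $o$ are between $1/4$ and $1/2$ apart, and $o$ fires on the arrival from $r$. All relative firing times lie in $[0,1/4]$. Moreover, whenever an AND node receives two spikes, their distance differs from 1 by at least $u_n/2=q^{-n}/8$.

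Now change each fixed delay by at most $\eta=2q^{-3n}$. By induction on the level $\lambda$, the same nodes fire and their firing times change by at most $\lambda\eta$. Indeed, firing times are minima or maxima of arrival times, and the distance of two arrivals changes by at most

$$2(3n+3)\eta=12(n+1)q^{-3n}<q^{-n}/8,$$

where we used $q\ge16$. This proves (ii). $\square$

The next lemma supplies the accurate routes. A random variable is *triangular* if it is the sum of two independent variables that are uniform on $[-1/2,1/2]$.

**Lemma 6** *Let $h,q,M,R,K$ be positive integers and $|t|\le1$. Let $X_{j,i}$ (for $1\le j\le h$, $1\le i\le q$) and $Y_{a,l}$ (for integers $|a|\le R+1$, $1\le l\le K$) be independent triangular variables. With probability at least $1-M^2q^{-h}-4e^{-R^2/h}-e^{-K/4}$ there are indices $i_1,\dots,i_h,a,l$ such that*
$$|\,t+X_{1,i_1}+\dots+X_{h,i_h}+a+Y_{a,l}\,|\le 1/M .$$

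**Proof.** Consider the $q^h$ sums $X_{1,i_1}+\dots+X_{h,i_h}$. Modulo 1 they are uniform. They are also pairwise independent modulo 1, because of any two sums each has a summand that the other lacks.

Call the intervals $[\nu/M,(\nu+1)/M)$ with $\nu\in\mathbb Z$ *slots*. The number of sums that lie in slots with a given residue of $\nu$ modulo $M$ has mean $\mu=q^h/M$ and variance at most $\mu$. By Chebyshev's inequality and a union bound over the residues, no slot contains more than $2\mu$ sums, except with probability $M/\mu=M^2q^{-h}$.

By Hoeffding's inequality a given sum lies outside $(-R,R)$ with probability at most $2e^{-R^2/h}$. By Markov's inequality at least half of the sums lie inside, except with probability $4e^{-R^2/h}$.

Fix values of the $X_{j,i}$ with both properties. Then at least $M/4$ slots in $[-R,R)$ contain a sum, so their union $A$ has measure at least $1/4$. It suffices that $-t-a-Y_{a,l}\in A$ for some $a$ and $l$. For a given pair this has probability

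$$p_a=\int_A\varphi(x+t+a)\,dx,\qquad\text{where }\varphi(x)=\max\{0,1-|x|\}.$$

For $x\in A$ we have $|x+t|\le R+1$, and therefore $\sum_{|a|\le R+1}\varphi(x+t+a)=1$. Hence $\sum_ap_a\ge1/4$, and all pairs fail with probability $\prod_a(1-p_a)^K\le e^{-K/4}$. $\square$

**Proof of Theorem 4.** We choose $n$ and $q$ at the end. Put

$$h=9n,\qquad M=q^{3n},\qquad K=\lceil(qn)^{1/3}\rceil,\qquad R=\lceil\sqrt{hK}\,\rceil,\qquad \ell=2R+6,$$

and take the decoder of Lemma 5 with $\tau=(2h+3)\ell$.

*The design.* We replace each fixed connection of the decoder, say from $u$ to $v$ with delay $d$, by a *line*. The line has hubs $v_0=u,v_1,\dots,v_{h+1}$, all of which except $v_0$ are new OR nodes. Consecutive hubs are joined through parallel *relays*. A relay is an AND node with one connection from the preceding hub, one from a *control node* of its own, and one to the following hub. For $j\le h$ there are $q$ relays between $v_{j-1}$ and $v_j$. Between $v_h$ and $v_{h+1}$ there is one relay for each pair $(a,l)$ of Lemma 6. A final connection leads from $v_{h+1}$ to $v$.

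The nominal delays are as follows.

- Connections between hubs and relays have nominal delay $\ell$, except that the one leaving relay $(a,l)$ has $\ell+2\sigma a$.
- The final connection has nominal delay $d-(2h+2)\ell$, rounded to a nearest multiple of $2\sigma$.
- Connections from control nodes have nominal delay 1.

The values in the first two items are at least 4, since $|a|\le R+1$ and $d\ge\tau-1$. For (a), each control node is an OR node with a single programmable connection from $r$. For (b), the control nodes are input nodes.

*Accurate routes exist.* A *route* through a line passes one relay between any two consecutive hubs. In the realization its total delay is

$$d+2\sigma\,(t+X_{1,i_1}+\dots+X_{h,i_h}+a+Y_{a,l}).$$

Here $2\sigma X_{j,i}$ and $2\sigma Y_{a,l}$ are the sums of the two errors on the way through the respective relays. The term $2\sigma t$, with $|t|\le1$, consists of the rounding and the error of the final connection. We condition on $t$ and apply Lemma 6 to each line. Since $q^n\ge qn$, the probability that it fails for some line is at most

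$$8qn\,\big(q^{-3n}+4e^{-K}+e^{-K/4}\big)=8qn\cdot O\big((qn)^{-3}\big)=O\big((qn)^{-2}\big). \tag{3}$$

Otherwise we can choose in each line a route whose delay is within $2\sigma/M\le2q^{-3n}$ of $d$. Let $\mathcal D$ be the decoder whose fixed delays are those of the chosen routes. It satisfies Lemma 5(ii).

*Selecting the routes.* Let $t^*$ be $\tau+1$ plus the sum of all fixed delays of the realization. The control nodes of relays off the chosen routes are made to fire at time $3t^*$. Now consider a relay on a chosen route, in a line that starts at a node $u$ on level $\lambda$ of the decoder. Let $t'$ be the time at which a spike sent by $u$ at $\lambda\tau$ would reach this relay along the route. We let the control spike arrive at $t'-1/2$. Since $t'\ge3$ and the control connection has delay at most 2, the control node has to fire at a positive time. In (a) these times are set by programmable delays, and in (b) they are part of the input. They do not depend on the labeling.

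Consider (a), with the remaining $k$ delays programmed as in Lemma 5. We show by induction on the levels of the decoder that its nodes behave on $S$ as they do in $\mathcal D$. If $u$ is silent, so are all relays and hubs of the lines that leave it. If $u$ fires, it does so less than $1/2$ from $\lambda\tau$. Its spike then reaches the first chosen relay after the control spike and less than one unit later, so this relay fires at once. The parallel relays receive the spike before $t^*$ and stay silent. The next hub therefore fires on the arrival from the chosen relay, and the argument repeats along the line. Thus each line acts as a single connection with the delay of its chosen route, and $S$ is shattered.

For (b) we also replace each silent input of an element of $S$ by a spike at time $t^*$. Such a spike from an address node reaches $x_1$ after $x_1$ has fired. Such a spike from a query node reaches the first relays of its line between $t^*+3$ and $2t^*$, more than one unit away from their control spikes. These spikes have no effect, and the resulting $kn\log q$ analog inputs are shattered.

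*The size of the design.* Since $RK=O(n\sqrt q)$, a line has $O(qn)$ connections. Hence there is a constant $c_1$ such that the design has at most $k+c_1q^2n^2$ connections and depth at most $1+(3n+3)(2h+3)\le c_1n^2$. Its nominal delays are $O(n\tau)=O((qn)^3)$, and so at most $(c_1q^2n^2)^2$ if $c_1$ is large enough.

Let $n=\lfloor\sqrt{D/c_1}\rfloor$, and let $q$ be the largest power of 2 with $q^2\le C/(2D)$. For $c=\max\{c_1,512\}$ we have $n\ge1$, $q\ge16$ and $c_1q^2n^2\le C/2$, so the design has the required size. Further, $\log q\ge\frac13\log(C/D)$ and $q^2n^2=\Omega(C)$. Thus (3) is $O(1/C)$, and the shattered set has $\Omega(k\sqrt D\log(C/D))$ elements. For (a) we use $\lfloor C/2\rfloor$ address nodes. $\square$

These designs have connections that skip levels. In wide networks this can be avoided.

**Corollary 7** *There is a constant $c'$ such that for $D\ge c'$ and $C\ge c'D^3$ the bound of Theorem 4(b) is attained by a multi-layer design, with probability $1-O(C^{-1/6})$.*

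**Proof.** Subdivide the connections of the decoder that skip levels by OR nodes, keeping the offset on the last piece and giving offset 0 to the others. There are now $O(qn^2)$ fixed connections, and Lemma 5(ii) holds with the same proof. Replace these connections by lines, each of which spans $2h+3$ layers.

Let the address nodes feed a new OR node, which is joined to $x_1$ by a chain of $2h+2$ connections. Subdivide the control connections as well. All these new pieces pass through OR nodes and have nominal delay 1. The actual delay of the address chain is less than $\tau$ and is subtracted from the programmable delays. The delays of the control chains are compensated by the control inputs.

The design has $k+O(q^2n^5)$ connections. With $n$ as before we can therefore take $q^2=\Omega(C/D^{5/2})=\Omega(C^{1/6})$. As in (3), the probability of failure is $O(qn^2(qn)^{-3})=O(q^{-2})$. $\square$

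In particular, Schmitt's impossibility result [10, Corollary 5] survives mismatch. Multi-layer networks with a single programmable delay still have unbounded VC dimension.

We can now prove (1). Let $V(C,D,L,\sigma)$ be the largest $m$ such that some design, realized with tolerance $\sigma$, has VC dimension at least $m$ with probability at least $1/2$. Here we admit designs with at most $C$ connections, depth at most $D$, programmable delays on at most $L$ levels, and nominal delays at most $C^2$.

**Corollary 8** *Fix $\varepsilon>0$. For $D\ge c$, $C\ge cD^{1+\varepsilon}$, $1\le L\le D$ and $0<\sigma\le1$, the order of $V(C,D,L,\sigma)$ is given by (1), with constants that depend only on $\varepsilon$.*

**Proof.** The upper bound $O(CD\log C)$ is [10, Theorem 1]. The other upper bound follows from Theorem 2 with $\delta=1/4$, $k\le C$ and $W\le2C$.

For the lower bound note that $\log(C/D)=\Omega(\log C)$. Theorem 4(a) gives $V=\Omega(C\sqrt D\log C)$. For the other two terms we use the decoder of Lemma 5 itself, with $\tau=2$, $k=\lfloor C/2\rfloor$, and $q$ the largest power of 2 that is at most $C/(16D)$. For $1\le n\le D/6$ it has at most $C$ connections and depth at most $6n$.

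Taking $n=\lfloor L/6\rfloor$ and making all delays programmable gives $V=\Omega(CL\log C)$. Taking instead

$$n=\min\Big\{\lfloor D/6\rfloor,\ \Big\lfloor\frac{\log(1/\sigma)}{3\log q}\Big\rfloor\Big\}$$

ensures $\sigma\le q^{-3n}$, so the decoder tolerates the errors. This gives $V=\Omega(C\min\{D\log C,\log(1/\sigma)\})$. If either choice yields $n=0$, the corresponding bound already follows from Theorem 4(a). The largest of the three lower bounds has the order (1). $\square$

When $C$ is close to $D$, Theorems 2 and 4 differ by a factor of order $\sqrt{\log C/\log(2C/D)}$, which we have not removed. They still determine the exponent for networks of unrestricted depth, where exact delays allow VC dimension $\Omega(C^2)$ with one programmable layer [10]. We use $D\log(2C/D)\le2C$ in Theorem 2 and $D=\lfloor C/c\rfloor$ in Theorem 4.

**Corollary 9** *For each fixed $\sigma$, the quantity $V(C,C,1,\sigma)$ is $\Omega(C^{3/2})$ and $O(C^{3/2}\sqrt{\log C})$.*

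Finally, for $\sigma=1/2$ all nominal delays in the proof of Theorem 4 are integers. Corollary 3 then applies to the network without errors, and we obtain the following.

**Corollary 10** *Fix $\varepsilon>0$. For $D\ge c$ and $C\ge cD^{1+\varepsilon}$ there is a design with at most $C$ connections and depth at most $D$ that has VC dimension $O(C\log C)$ if it is built exactly. If it is built with tolerance $1/2$, it has VC dimension $\Omega(C\sqrt D\log C)$ with probability $1-O(1/C)$.*
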